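# Excludability against Bounded Recall and Finite Automata: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lehrer and Solan proved that, in a repeated game with finite action sets and vector payoffs, a closed set with no convex approachable subset is excludable against bounded-recall strategies. We give a short proof of their theorem, in which player 2 cycles through a finite list of plans and keeps a plan for as long as it succeeds. The same proof shows that such a set is excludable against all finite automata, including randomizing ones. For closed sets, this answers a question that Lehrer and Solan left open.

## 1 Introduction

Blackwell (1956) asked where a player can drive the average payoff of a repeated game with vector payoffs. A set is *approachable* if player 1 can force the average payoff to tend to it, and *excludable* if player 2 can eventually keep the average payoff at a positive distance from it. Blackwell showed that every closed convex set has one of these two properties, and that a non-convex set may have neither.

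Lehrer and Solan took up the case in which player 1 has bounded computational capacity, so that he must use either a bounded-recall strategy or, more generally, a finite automaton. In Lehrer and Solan (2009) they showed that under either restriction he can approach arbitrarily small neighborhoods of a closed set $F$ exactly when $F$ has a convex approachable subset. The main theorem of Lehrer and Solan (2006) says that if the closed set $F$ has no such subset, then a single strategy of player 2 excludes $F$ against all bounded-recall strategies. Against automata they obtained this conclusion under a stronger geometric hypothesis, and asked whether every set that is not approachable with automata is excludable against them.

Their proof for bounded recall starts from the impossibility result of the companion paper, which provides a reply to each fixed strategy of player 1. The reply is made repeatable by steering player 1's memory back to a reference memory. It is then shown to withstand small perturbations of player 1's strategy, and the resulting countable family of replies is searched with suitable waiting times. The steering requires player 2 to know the memory, whereas the state of a randomizing automaton may be hidden from him.

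The proof given here needs none of these steps. It rests on two observations.

* If player 2 uses only completely mixed actions, the recurrent classes of an automaton do not depend on which of them he uses. Once inside a class, the automaton answers a long run of a mixed action $q$ with an average payoff $f(q)$ that depends on $q$ alone.
* The closed convex hull of the points $f(q)$ is approachable, so some average of these points lies outside $F$. By compactness, finitely many ways of averaging suffice for all possible functions $f$.

Player 2 tries these finitely many possibilities in turn. He never has to observe, estimate or control the state of his opponent. The argument therefore covers all automata, and it yields both main results of Lehrer and Solan (2006) at once. I know of no earlier answer to their question on automata. The only game-theoretic result used in the argument is Blackwell's criterion for convex sets.

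Several ingredients are borrowed. Lehrer and Solan (2006) already combine long blocks of stationary play, and analyze them through the induced Markov chains, in their partial result on automata. In their proof for bounded recall they use random play to reach an irreducible set, and they drop a candidate reply when its payoff comes close to $F$. What is added here is the use of completely mixed actions throughout, together with the compactness argument. The switching rule is the familiar "win-stay, lose-shift" (Robbins, 1952). Describing an approachable set by a response to each mixed action goes back to Blackwell; see also Bernstein and Shimkin (2015). For scalar payoffs, Gilboa and Samet (1989) constructed a single strategy that exploits every automaton, and de Farias and Megiddo (2006) tested finitely many strategies against a reactive opponent in phases of growing length.

## 2 The Model and the Main Results

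### 2.1 Games with vector payoffs

Players 1 and 2 have finite action sets $I$ and $J$, and the pair $(i,j)$ yields the payoff $m_{i,j}\in\mathbb R^d$. At each stage $t$ the players, knowing all earlier actions, simultaneously choose $i_t$ and $j_t$. Put $\bar x_n=\frac1n\sum_{t=1}^n m_{i_t,j_t}$. We write $\operatorname{dist}(x,F)$ for the Euclidean distance from $x$ to $F$ (infinite if $F$ is empty), and $B(F,\delta)=\{x:\operatorname{dist}(x,F)\le\delta\}$.

For mixed actions $p\in\Delta(I)$ and $q\in\Delta(J)$, let
$$m_{p,q}=\sum_{i,j}p(i)q(j)m_{i,j},\qquad H(q)=\{m_{p,q}:p\in\Delta(I)\}.$$
Each $H(q)$ is compact and convex. We call $q$ *completely mixed* if $q(j)>0$ for all $j\in J$.

**Definition 1 (Blackwell, 1956).** A strategy $\sigma$ of player 1 *approaches* $F$ if for all $\varepsilon,\eta>0$ there is $N$ such that
$$\mathbf P_{\sigma,\tau}\Big(\sup_{n\ge N}\operatorname{dist}(\bar x_n,F)\ge\varepsilon\Big)<\eta$$
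for every strategy $\tau$ of player 2. If such a $\sigma$ exists, $F$ is *approachable*.

**Blackwell's criterion** (Blackwell, 1956, Theorem 3). *A closed convex set is approachable if and only if it meets $H(q)$ for every $q\in\Delta(J)$.*

### 2.2 Bounded-capacity strategies

An *automaton* of player 1 has a finite set $S$ of states, an initial distribution on $S$, a mixed action $p_s\in\Delta(I)$ for each $s\in S$, and a transition rule $\gamma:S\times I\times J\to\Delta(S)$. When its state at stage $t$ is $s_t$, it draws $i_t$ from $p_{s_t}$ and then draws $s_{t+1}$ from $\gamma(\cdot\mid s_t,i_t,j_t)$. Player 2 does not see the states.

A *bounded-recall strategy* chooses its mixed action as a function of the last $k$ action pairs, for some fixed $k$, beginning with a fictitious history of length $k$. It is thus an automaton with $S=(I\times J)^k$.

### 2.3 Excludability against a class of strategies

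Let $\Sigma$ be either the class of automata or the class of bounded-recall strategies.

**Definition 2 (Lehrer and Solan, 2006, 2009).** A set $F$ is *excludable against* $\Sigma$ if there are a strategy $\tau$ of player 2 and $\varepsilon>0$ such that
$$\forall\eta>0,\ \forall\sigma\in\Sigma,\ \exists N:\qquad \mathbf P_{\sigma,\tau}\Big(\inf_{n\ge N}\operatorname{dist}(\bar x_n,F)<\varepsilon\Big)<\eta .$$
It is *approachable with* $\Sigma$ if for every $\delta>0$ some $\sigma\in\Sigma$ approaches $B(F,\delta)$.

### 2.4 The main results

**Proposition 1.** *Let $F$ be a closed set with no convex approachable subset. There are $\varepsilon>0$ and a strategy $\tau$ of player 2 such that, against every automaton, $\bar x_n$ converges almost surely to a (random) point at distance at least $\varepsilon$ from $F$. In particular, $F$ is excludable against automata and against bounded-recall strategies.*

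The last sentence follows from the one before it, because the events $\{\inf_{n\ge N}\operatorname{dist}(\bar x_n,F)<\varepsilon/2\}$ decrease to a null event as $N\to\infty$. The proposition is proved in Section 3. We first draw two consequences, neither of which is used in the proof.

**Corollary 1.** *For a closed set $F$, and for either class $\Sigma$, the following are equivalent:*

* *(a) $F$ has no convex approachable subset;*
* *(b) $F$ is excludable against $\Sigma$;*
* *(c) $F$ is not approachable with $\Sigma$.*

*Hence the two notions of excludability in Definition 2 coincide on closed sets.*

**Proof.** By Proposition 1, (a) implies (b). If (b) holds with $\tau$ and $\varepsilon$, then no $\sigma\in\Sigma$ approaches $B(F,\varepsilon/2)$, so (c) holds. Finally, Lehrer and Solan (2009) proved that a closed set with a convex approachable subset is approachable with bounded-recall strategies, and hence with automata. Thus (c) implies (a). ∎

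Following Lehrer and Solan (2006), call $x\in F$ *sharp* if for every $\delta>0$ there is $q\in\Delta(J)$ with $H(q)\cap F\subseteq B(\{x\},\delta)$. Their result on automata is the following special case of Proposition 1.

**Corollary 2.** *If $F$ is closed and some convex combination of its sharp points lies outside $F$, then $F$ is excludable against automata.*

**Proof.** Otherwise, by Proposition 1, $F$ has a convex approachable subset. Its closure $C\subseteq F$ meets every $H(q)$, by Blackwell's criterion. Each sharp point is therefore within $\delta$ of $C$ for every $\delta>0$, and so belongs to $C$. Then all convex combinations of sharp points lie in $C\subseteq F$, a contradiction. ∎

## 3 Excludability

Throughout Sections 3.1–3.3, $F$ is a closed set with no convex approachable subset.

### 3.1 A finite list of plans

A *plan* is a non-empty finite sequence $w=(q_1,\dots,q_L)$ of completely mixed actions of player 2, with repetitions allowed. A *response* is any function $f$ that assigns to each completely mixed $q$ a point $f(q)\in H(q)$. For a response $f$ and a plan $w$, put
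$$f(w)=\frac1L\sum_{l=1}^L f(q_l).$$

**Lemma 1.** *There are $\varepsilon>0$ and a finite set $W$ of plans, all of the same length, such that for every response $f$ some $w\in W$ satisfies $\operatorname{dist}(f(w),F)>\varepsilon$.*

**Proof.** Fix a response $f$. The points $f(w)$ are the rational convex combinations of the points $f(q)$, so the closure $C$ of $\{f(w): w\text{ a plan}\}$ is convex. Given $q\in\Delta(J)$, take completely mixed $q_n\to q$, write $f(q_n)=m_{p_n,q_n}$, and let $p$ be a limit point of $(p_n)$. Then $m_{p,q}\in C\cap H(q)$. By Blackwell's criterion $C$ is approachable, so $C\not\subseteq F$. Since $F$ is closed, $\operatorname{dist}(f(w),F)>0$ for some plan $w$.

Consequently the sets
$$U(w,\varepsilon)=\{f:\operatorname{dist}(f(w),F)>\varepsilon\},\qquad w\text{ a plan},\ \varepsilon>0,$$
cover the space $\prod_q H(q)$ of all responses. In the product topology these sets are open, and the space is compact by Tychonoff's theorem. Take a finite subcover, let $W$ consist of its plans, and let $\varepsilon$ be the smallest of its thresholds. Concatenating copies of a plan $w$ does not change $f(w)$, so the plans can be given a common length. ∎

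### 3.2 The response of an automaton

Fix an automaton. When player 2 plays $q$, the state moves according to the stochastic matrix
$$P_q(s,s')=\sum_{i,j}p_s(i)\,q(j)\,\gamma(s'\mid s,i,j).$$
The directed graph $G=\{(s,s'):P_q(s,s')>0\}$ is *the same for all completely mixed $q$*. These Markov chains therefore have the same recurrent classes, which we call the recurrent classes of the automaton.

The next lemma is the usual variance bound for a finite irreducible chain. We include its standard proof.

**Lemma 2.** *For each recurrent class $R$ there is a response $f_R$ with the following property. For every completely mixed $q$ there is a constant $c_{R,q}$ such that, if the automaton starts at any state of $R$ and player 2 plays $q$ at every stage, then*
$$\mathbf E\,\|\bar x_n-f_R(q)\|^2\le c_{R,q}/n\qquad\text{for all }n.$$

**Proof.** Let $P$ be the restriction of $P_q$ to $R$, and $\pi$ its invariant distribution. Put $g(s)=m_{p_s,q}$ and
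$$f_R(q)=\sum_{s\in R}\pi(s)g(s)\in H(q).$$
As $P$ is irreducible, the kernel of $\mathrm{Id}-P$ on $\mathbb R^R$ consists of the constants. Its range thus has codimension one, and so is the whole space of functions with $\pi$-mean zero. Applying this to each coordinate gives $h:R\to\mathbb R^d$ with $g-f_R(q)=h-Ph$. The vectors
$$D_t=m_{i_t,j_t}-f_R(q)+h(s_{t+1})-h(s_t)$$
are then uniformly bounded martingale differences, so $\mathbf E\|\sum_{t\le n}D_t\|^2=\sum_{t\le n}\mathbf E\|D_t\|^2=O(n)$. The claim follows, because $n(\bar x_n-f_R(q))=\sum_{t\le n}D_t+h(s_1)-h(s_{n+1})$. ∎

### 3.3 The excluding strategy

**Proof of Proposition 1.** Take $\varepsilon$ and $W$ from Lemma 1. Let $L$ be the common length of the plans, and arrange $W$ in a cycle. The strategy $\tau$ plays in rounds $k=1,2,\dots$, starting with an arbitrary plan $w_1\in W$.

* Round $k$ consists of $L$ blocks of $k^2$ stages each. If the current plan is $w_k=(q_{k,1},\dots,q_{k,L})$, player 2 plays $q_{k,l}$ at every stage of block $l$.
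* Let $z_k$ be the average payoff within round $k$. The round *fails* if $\operatorname{dist}(z_k,F)\le\varepsilon$. In that case $w_{k+1}$ is the successor of $w_k$ in the cycle. Otherwise $w_{k+1}=w_k$.

Neither $\varepsilon$ nor $\tau$ depends on player 1's strategy. Now fix an automaton, and let $Q$ be the finite set of mixed actions that occur in the plans of $W$.

**Step 1: The automaton is absorbed in a recurrent class.** Let $\alpha$ be the smallest positive entry of the matrices $P_q$, $q\in Q$. From every state, some path in $G$ of length at most $|S|$ leads to a recurrent class. Whatever the past, this path is followed with conditional probability at least $\alpha^{|S|}$. Hence, almost surely, the state enters some recurrent class. It then stays there, since no edge of $G$ leaves the class.

**Step 2: The payoff in a round is close to the response to its plan.** Fix a recurrent class $R$ and let $c=\max_{q\in Q}c_{R,q}$. Let $y_{k,l}$ be the average payoff in block $l$ of round $k$, and let $A_{k,l}$ be the event that the state is in $R$ when this block begins. The block occupies a fixed interval of stages, and $q_{k,l}$ is determined before it begins. So Lemma 2 applies conditionally on the past actions and states, and gives
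$$\mathbf E\sum_{k=1}^\infty\sum_{l=1}^L\mathbf 1_{A_{k,l}}\,\|y_{k,l}-f_R(q_{k,l})\|^2\le\sum_{k=1}^\infty\frac{Lc}{k^2}<\infty .$$
The series inside the expectation is thus almost surely finite, and its terms tend to $0$. Averaging over $l$, we find that almost surely on the event of absorption in $R$,
$$z_k-f_R(w_k)\longrightarrow0. \tag{1}$$
By Step 1, almost every play satisfies (1) for some $R$. Fix such a play and such an $R$.

**Step 3: Only finitely many rounds fail.** By Lemma 1, some $w^*\in W$ satisfies $\operatorname{dist}(f_R(w^*),F)>\varepsilon$. By (1), only finitely many rounds played with $w^*$ fail. Each failure advances the plan one place along the cycle, so among any $|W|$ successive failures one occurs with $w^*$. Hence the total number of failures is finite.

From some round on, therefore, $w_k$ equals a fixed plan $w$ and $\operatorname{dist}(z_k,F)>\varepsilon$. By (1), $z_k$ converges to $z=f_R(w)$, and so $\operatorname{dist}(z,F)\ge\varepsilon$. At the end of round $k$ the overall average payoff is $\sum_{r\le k}r^2z_r\big/\sum_{r\le k}r^2$, which also tends to $z$. During round $k$ the overall average moves by $O(1/k)$, since payoffs are bounded and the $Lk^2$ stages of the round are preceded by order $k^3$ stages. Thus $\bar x_n\to z$. ∎

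### 3.4 On the order of the quantifiers

In Definition 2 the stage $N$ may depend on $\sigma$. Lehrer and Solan (2006) proposed studying the stronger requirement that $N$ depend on $\sigma$ only through the size of its memory. The excludability in Proposition 1 cannot be strengthened in this way.

**Example 1.** Let $I=J=\{0,1\}$ and $m_{i,j}=(i,j)$. Put $\varphi(a,b)=a-(1+b^2)/3$ and $F=\{x\in[0,1]^2:\varphi(x)=0\}$. A convex subset of this parabolic arc has at most one point, and the sets $H(q)$ are disjoint horizontal segments. So $F$ has no convex approachable subset.

Let player 1 start with action 0, and after each stage switch permanently to action 1 with probability $\delta>0$. This is a strategy with recall 1, apart from its first move, which we also let be 1 with probability $\delta$. Fix $N$ and any strategy of player 2. With probability $(1-\delta)^N$, player 1 plays 0 in the first $N$ stages and switches later. On this event $\varphi(\bar x_n)$ is negative for $n=N$ and positive for large $n$. After stage $N$ its increments are at most $2/N$ in absolute value, and $\operatorname{dist}(\bar x_n,F)\le|\varphi(\bar x_n)|$. Hence
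$$\mathbf P\Big(\inf_{n\ge N}\operatorname{dist}(\bar x_n,F)\le 2/N\Big)\ge(1-\delta)^N .$$
If one $N$ served all strategies with recall 1 in Definition 2, with $\eta=1/2$, then so would every larger $N$. Taking $N>2/\varepsilon$ and then $\delta$ small gives a contradiction.

## References

Bernstein, A. and Shimkin, N. (2015). Response-based approachability with applications to generalized no-regret problems. *Journal of Machine Learning Research* 16, 709–747.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics* 6, 1–8.

de Farias, D. P. and Megiddo, N. (2006). Combining expert advice in reactive environments. *Journal of the ACM* 53, 762–799.

Gilboa, I. and Samet, D. (1989). Bounded versus unbounded rationality: the tyranny of the weak. *Games and Economic Behavior* 1, 213–221.

Lehrer, E. and Solan, E. (2006). Excludability and bounded computational capacity. *Mathematics of Operations Research* 31, 637–648. The account above of its proofs and questions follows the discussion paper version, *Excludability and bounded computational capacity strategies*, Northwestern University, No. 1374, 2003. There the results on automata and on bounded recall are Propositions 2 and 3, respectively.

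Lehrer, E. and Solan, E. (2009). Approachability with bounded memory. *Games and Economic Behavior* 66, 995–1004.

Robbins, H. (1952). Some aspects of the sequential design of experiments. *Bulletin of the American Mathematical Society* 58, 527–535.
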